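\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Dimension-Free Rates for Variable Metric\\ Stochastic Approximation on Smooth Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free worst-case rate of stochastic gradient descent with arbitrary predictable scaling matrices whose eigenvalues lie in $[m,M]$. The objective is convex, $L$-smooth and attains its minimum, and the noise has bounded variance. If $\kappa=M/m>1$, this ratio enters the \emph{exponent} of the rate. At any fixed positive noise level, the optimal error after $T$ steps is of order $T^{-\sqrt\kappa/(1+\sqrt\kappa+\kappa)}$. A tuned linear warm-up attains it, and no rule that chooses each gain from the past does better. Without noise, the optimal order among gains up to $4/(L(m+M))$ is $T^{-2\sqrt\kappa/(1+\kappa)}$. We also discuss the consequences for safeguarded online quasi-Newton methods.
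\end{abstract}

\section{Introduction}

We first describe the updates that we study, and then what is known about them for convex objectives.

\subsection{Stochastic Gradient Descent with Scaling Matrices}

Many online methods minimize an objective $C$ through updates of the form
\begin{equation}\label{eq:update}
w_{t+1}=w_t-a_tB_tY_t .
\end{equation}
Here $a_t>0$ is a gain, $Y_t$ is an unbiased estimate of $\nabla C(w_t)$, and the symmetric matrix $B_t$ is computed from earlier data. \citet{BotLec05} analyzed \eqref{eq:update} for convergent $B_t$. \citet{Sun09} asked how much can be concluded from the bounds $mI\preceq B_t\preceq MI$ alone. They proved almost sure convergence when the gradient stays away from zero outside the nearly optimal sets. They obtained the rate $O(1/t)$ when $\|\nabla C\|^2$ dominates $C-\min C$.

The same eigenvalue bounds underlie later work on stochastic quasi-Newton methods. It covers function values for strongly convex objectives \citep{MokRib15,Byr16} and gradient norms for non-convex ones \citep{Wan17}. In all of these results the ratio $\kappa=M/m$ affects only the constants.

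\subsection{Convex Objectives}

Suppose now that $C$ is merely convex, has an $L$-Lipschitz gradient, and has a minimizer within distance $R$ of $w_1$. Let the noise have variance at most $\sigma^2$. With the Euclidean metric and averaged iterates, the error after $T$ steps is $O(LR^2/T+\sigma R/\sqrt T)$ in every dimension \citep{GhaLan13}. A change of coordinates gives the same powers of $T$ for any fixed metric.

The proof tracks the distance to the minimizer, which a changing metric can increase. Earlier work avoids this difficulty in three ways.
\begin{itemize}
\item It restricts the changes of the metric, which must be monotone \citep{Duc11} or monotone up to summable errors \citep{ComVu13}.
\item It replaces $R$ by the radius of a sublevel set \citep{BecTet13,SchTan16}. That radius cannot be bounded in terms of $L$ and $R$, and it may be infinite.
\item It adds a regularization term to the update \citep{You20}.
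\end{itemize}
We know of no earlier result that identifies the rate of \eqref{eq:update} itself in terms of $L$, $R$, $\sigma$ and $\kappa$.

\subsection{Outline and Summary}

Let
\begin{equation}\label{eq:c}
\delta=\frac{\kappa-1}{\kappa+1},\qquad c=\sqrt{1-\delta^2}=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}
The number $c$ is the smallest possible cosine of the angle between $g$ and $B_tg$ \citep{Gus68}. Suppose that $\kappa>1$ and $\sigma^2\le L^2R^2T$. We show that the best error that gains $a_t\le4/(L(m+M))$ can guarantee, over all dimensions, objectives and metrics, is
\begin{equation}\label{eq:main}
LR^2\left[\frac1{T^{c}}+\Big(\frac{\sigma^2}{L^2R^2T}\Big)^{\frac{c}{2+c}}\right]
\end{equation}
up to factors that depend only on $\kappa$. The last iterate attains \eqref{eq:main}, and no averaging of the iterates improves on it. For fixed $\sigma>0$, larger gains cannot give any iterate a better exponent than $c/(2+c)$.

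For example, $\kappa=4$ turns the classical rates $T^{-1}$ and $T^{-1/2}$ into $T^{-4/5}$ and $T^{-2/7}$. As $\kappa\downarrow1$, the stochastic exponent tends to $1/3$, which is still short of the classical $1/2$.

Section~\ref{sec:examples} lists settings in which the question arises. Section~\ref{sec:sat} proves the upper bounds, including almost sure rates in Hilbert space. Section~\ref{sec:lower} proves the matching lower bounds and treats the gains $a_t\propto t^{-\alpha}$. We turn to quasi-Newton methods in Section~\ref{sec:qn} and conclude in Section~\ref{sec:conclusion}.

\section{Examples}\label{sec:examples}

The following settings lead to convex objectives whose sublevel sets cannot be controlled in advance.

\subsection{Unregularized Risk Minimization}

Let $C(w)=\EE\,l(\inner{w}{x},y)$, where the features $x$ are bounded and the loss is convex with a uniformly Lipschitz derivative. Then $C$ is smooth and convex. With many correlated features, or with a kernel, its curvature can be arbitrarily small in some directions. This makes bounds in terms of $\|w_1-w^*\|$ the natural ones.

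For the logistic and Huber losses the gradient noise is bounded. For the squared loss its variance grows with $C(w)$, which condition C.2 below allows.

\subsection{Gradients with Relative Error}

Scale the matrices so that $m+M=2$. The vectors $B_tg$ then range over exactly those $d$ with $\|d-g\|\le\delta\|g\|$ (Lemma~\ref{lem:realize}). Our results for $\sigma=0$ therefore also describe gradient descent with relative error $\delta$, for which the exponent is $\sqrt{1-\delta^2}$. Worst-case analyses of that method have treated strongly convex objectives \citep{deK20} and gradient norms on convex ones \citep{VerGli25}.

\section{Stochastic Approximation Theory}\label{sec:sat}

Our upper bounds come from one supermartingale inequality. We fix the setting before deriving it.

\subsection{The Procedure}

The parameters lie in $\RR^n$ or in a separable Hilbert space. We use the word matrix for bounded operators as well. Let $(\mathcal F_t)$ be a filtration and let $\EE_t$ be the conditional expectation given $\mathcal F_t$. The point $w_1$ is deterministic, $a_t$ and $B_t$ are $\mathcal F_t$-measurable, and $Y_t$ is $\mathcal F_{t+1}$-measurable.

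A scalar can be moved between $a_t$ and $B_t$, so from now on we normalize to $m=1-\delta$ and $M=1+\delta$. With $\Delta_t=C(w_t)-\min C$, our conditions are:
\begin{description}
\item[C.1] $C$ is convex, $\nabla C$ is $L$-Lipschitz, and there is a minimizer $w^*$ with $\|w_1-w^*\|\le R$;
\item[C.2] $\EE_tY_t=\nabla C(w_t)$ and $\EE_t\|Y_t-\nabla C(w_t)\|^2\le\sigma^2+bL\Delta_t$, with constants $\sigma,b\ge0$;
\item[C.3] $B_t$ is symmetric and $(1-\delta)I\preceq B_t\preceq(1+\delta)I$, where $0\le\delta<1$.
\end{description}
Bounded variance is the case $b=0$. We measure elapsed time by
\[
s_t=1+L\sum_{i<t}a_i .
\]
Replacing $(C,Y_t,\sigma,a_t)$ by $(C/L,Y_t/L,\sigma/L,La_t)$ leaves the iterates unchanged, so all proofs take $L=1$. We will use the following classical result.

\begin{theorem}[\citealp{RobSie71}]\label{thm:RS}
Suppose that $U_t,\beta_t,\chi_t,\zeta_t\ge0$ are $\mathcal F_t$-measurable and satisfy
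\[
\EE_tU_{t+1}\le(1+\beta_t)U_t+\chi_t-\zeta_t .
\]
If $\sum\beta_t$ and $\sum\chi_t$ are almost surely finite, then almost surely $U_t$ has a finite limit and $\sum\zeta_t<\infty$.
\end{theorem}

\subsection{Almost Sure Convergence}

We use the standard potential for gradient descent \citep{BanGup19},
\[
W_t=\tfrac12\|w_t-w^*\|^2+s_t\Delta_t/L .
\]
A variable metric can make it grow, and the next lemma limits the growth to the power $s_t^{1-c}$. Trading the growth of a norm against the decrease of an error also produces the fractional exponents of greedy approximation \citep{DeVTem96,Tem00}.

\begin{lemma}\label{lem:step}
Assume C.1--C.3. At any step with $La_t\le c^2/8$,
\begin{equation}\label{eq:step}
\EE_tW_{t+1}\le e^{\beta_t}\Big(\frac{s_{t+1}}{s_t}\Big)^{1-c}W_t+4\sigma^2a_t^2s_{t+1},
\qquad
\beta_t=L^2a_t^2\Big(\frac{9}{cs_t}+8b\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=w_t-w^*$, $g=\nabla C(w_t)$, $d=B_tg$, $a=a_t$, $s=s_t$ and $r=s+a$. Put $Q=\EE_t\|B_tY_t\|^2$. By C.2 and C.3, $Q\le4(\|g\|^2+\sigma^2+b\Delta_t)$. Expanding the square and using smoothness gives
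\begin{align*}
\EE_t\tfrac12\|w_{t+1}-w^*\|^2&=\tfrac12\|x\|^2-a\inner xd+\tfrac12a^2Q,\\
\EE_t\Delta_{t+1}&\le\Delta_t-a\inner gd+\tfrac12a^2Q .
\end{align*}
Let $z=x+rg$. Since $1+r\le2r$,
\begin{equation}\label{eq:one}
\EE_tW_{t+1}\le W_t+a\Delta_t-a\inner zd+4a^2r\big(\|g\|^2+\sigma^2+b\Delta_t\big).
\end{equation}

Set $\gamma=c-8a/c$, so that $0\le\gamma<c\le1$. By C.3, $\|d-g\|\le\delta\|g\|$. Young's inequality now yields
\begin{align}
-\inner zd&\le-\inner zg+\frac{1-\gamma}{2r}\|z\|^2+\frac{\delta^2r}{2(1-\gamma)}\|g\|^2\nonumber\\
&=\frac{1-\gamma}{2r}\|x\|^2-\gamma\inner xg-\frac{c^2-\gamma^2}{2(1-\gamma)}\,r\|g\|^2 .\label{eq:key}
\end{align}
The equality uses $(1-\gamma)^2-2(1-\gamma)+\delta^2=\gamma^2-c^2$.

We have $c^2-\gamma^2\ge c(c-\gamma)=8a$. Hence the last term of \eqref{eq:key}, multiplied by $a$, absorbs the term $4a^2r\|g\|^2$ of \eqref{eq:one}. Convexity gives $\inner xg\ge\Delta_t$. Furthermore, $\|x\|^2/(2r)+\Delta_t\le W_t/s$ and $r\Delta_t\le2W_t$. Therefore
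\[
\EE_tW_{t+1}\le\Big(1+(1-c)\frac as+\frac{8a^2}{cs}+8ba^2\Big)W_t+4\sigma^2a^2r .
\]
To obtain \eqref{eq:step}, apply $1+v\le e^v$ and $a/s\le\log(r/s)+a^2/(2s^2)$.
\end{proof}

\begin{theorem}\label{thm:as}
Assume C.1--C.3, and let $0\le\theta\le c$. Suppose that the gains are deterministic and satisfy
\[
\sum a_t=\infty,\qquad\sum a_t^2<\infty,\qquad\sigma^2\sum a_t^2s_t^\theta<\infty .
\]
Then $\Delta_t=O(s_t^{-\theta})$ almost surely. If $\theta<c$, then $\Delta_t=o(s_t^{-\theta})$ almost surely.
\end{theorem}

\begin{proof}
Since $a_t\to0$, Lemma~\ref{lem:step} applies for all large $t$. Let $U_t=s_t^{\theta-1}W_t$, so that $U_t\ge s_t^\theta\Delta_t$. Concavity gives $(s_t/s_{t+1})^{c-\theta}\le1-(c-\theta)a_t/s_{t+1}$, and hence
\[
\EE_tU_{t+1}\le e^{\beta_t}U_t+4\sigma^2a_t^2s_{t+1}^\theta-(c-\theta)\frac{a_t}{s_{t+1}}U_t .
\]
By Theorem~\ref{thm:RS}, $U_t$ converges and $(c-\theta)\sum a_tU_t/s_{t+1}<\infty$ almost surely. Since $\sum a_t/s_{t+1}=\infty$, the limit is zero when $\theta<c$.
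\end{proof}

The case $\theta=0$ shows that the Robbins--Monro conditions give $C(w_t)\to\min C$. This requires neither bounded iterates nor a lower bound on the gradient.

\subsection{Rates in Expectation}

The same inequality gives bounds for a finite number of steps.

\begin{theorem}\label{thm:rate}
Assume C.1--C.3, with deterministic gains $a_t\le c^2/(8L)$. Then
\begin{equation}\label{eq:rate}
\EE\Delta_{T+1}\le\exp\Big(\sum_{t\le T}\beta_t\Big)\,\frac{L}{s_{T+1}^{c}}\Big(R^2+4\sigma^2\sum_{t\le T}a_t^2s_{t+1}^c\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $V_t=s_t^{c-1}W_t$. Lemma~\ref{lem:step} gives $\EE V_{t+1}\le e^{\beta_t}\EE V_t+4\sigma^2a_t^2s_{t+1}^c$. Iterate this inequality, and use $V_1\le R^2$ and $\Delta_{T+1}\le s_{T+1}^{-c}V_{T+1}$.
\end{proof}

With a constant gain of order $1/L$, the sum $\sum\beta_t$ grows like $\log T$, which weakens the exponent in \eqref{eq:rate}. Increasing the gains gradually avoids this loss.

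\begin{theorem}\label{thm:warm}
Assume C.1--C.3 with $b=0$. For a given $T$, let
\[
a_t=\frac{h}{L}\cdot\frac tT,\qquad
h=\min\Big\{\frac{c^2}{8},\ \Big(\frac{L^2R^2}{\sigma^2T^{1+c}}\Big)^{\frac1{2+c}}\Big\},
\]
with $h=c^2/8$ if $\sigma=0$. Then $\EE\Delta_{T+1}$ is at most an absolute constant times \eqref{eq:main}.
\end{theorem}

\begin{proof}
We have $s_t=1+ht(t-1)/(2T)$, so $a_t^2/s_t\le4h/T$ for $1\le t\le T$. Thus $\sum_{t\le T}\beta_t\le36h/c\le9/2$. Also $s_{T+1}\ge hT/2$. Theorem~\ref{thm:rate} gives
\[
\EE\Delta_{T+1}\le e^{9/2}\big(2R^2(hT)^{-c}+4\sigma^2h^2T\big).
\]
The choice of $h$ ensures that $\sigma^2h^2T\le R^2(hT)^{-c}$. Finally,
\[
(hT)^{-c}=\max\Big\{(8/c^2)^cT^{-c},\ \big(\sigma^2/(R^2T)\big)^{\frac c{2+c}}\Big\},
\]
and $(8/c^2)^c\le17$ for $0<c\le1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $\kappa>1$, so that $0<\delta<1$ and $0<c<1$. The hard problem has two parts. In the first, the metrics push the iterate away from the minimizer while the objective decreases. In the second, noise keeps the gradient large, and the metrics use that gradient to halt progress in the first part.

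We construct the metrics by prescribing the direction $B_t\nabla C(w_t)$.

\begin{lemma}\label{lem:realize}
If $\|d-g\|\le\delta\|g\|$, there is a symmetric $B$ with $\|B-I\|\le\delta$ and $Bg=d$ that fixes every vector orthogonal to both $g$ and $d$.
\end{lemma}

\begin{proof}
Let $e=d-g$. If $e=0$, take $B=I$. Otherwise, define $S$ on $\operatorname{span}\{g,e\}$ as the reflection that exchanges $g/\|g\|$ and $e/\|e\|$, or as the identity if these vectors coincide. Extend $S$ by zero on the orthogonal complement, and take $B=I+(\|e\|/\|g\|)S$.
\end{proof}

\subsection{A Slow Path for the Huber Loss}

Let $\varphi(r)=\max_{|p|\le1}(pr-p^2/2)$ be the Huber function. It also gives the worst case for ordinary gradient descent with short steps \citep{DroTeb14}. On $L^2(0,\infty)$ define
\[
F(x)=\int_0^\infty\varphi(x(u))\,du .
\]
This function is convex and has the unique minimizer $0$. Its gradient $\nabla F(x)=\varphi'\circ x$ is $1$-Lipschitz in $x$ and pointwise bounded by $1$. Put
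\[
\nu=\frac c{1+c},\qquad K=2+\frac8{\nu\delta^2},\qquad\rho(s)=(s+K)^{1-c},
\]
and consider the path
\begin{equation}\label{eq:path}
X_s(u)=\big(\rho(s)u^{-\nu}-s\big)_+,\qquad s\ge K .
\end{equation}
Since $\nu<1/2$, each $X_s$ is square integrable. It is positive exactly for $u<\tau(s)=(\rho(s)/s)^{1/\nu}$. The function $\tau$ is decreasing, and
\begin{equation}\label{eq:tau}
s^{-(1+c)}\le\tau(s)\le2^{1/\nu}s^{-(1+c)} .
\end{equation}
Direct integration gives $\int X_s=cs\tau(s)$. The inequality $\varphi(r)\ge r-1/2$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:size}
F(X_s)\ge(cs-\tfrac12)\tau(s),\qquad\|X_s\|\ge cs\sqrt{\tau(s)} .
\end{equation}
The following lemma shows that admissible metrics can follow this path exactly.

\begin{lemma}\label{lem:track}
For $s\ge K$ and $0<a\le2$, the vector $d=(X_s-X_{s+a})/a$ satisfies
\[
\|d-\nabla F(X_s)\|\le\delta\|\nabla F(X_s)\| .
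\]
\end{lemma}

\begin{proof}
Write $g=\nabla F(X_s)$ and $\eta=(\rho(s+a)-\rho(s))/a$. By concavity,
\[
0\le\eta\le(1-c)\frac{\rho(s)}{s+K}.
\]
When $s$ is replaced by $s+a$, the expression inside the positive part in \eqref{eq:path} changes by $-a(1-\eta u^{-\nu})$. Let $\tau_2=(\rho(s)/(s+2))^{1/\nu}$.

For $u\le\tau_2$ we have $X_s(u)\ge2$. Hence $g(u)=1$ and $d(u)=1-\eta u^{-\nu}$.

For $u>\tau_2$ we have $\eta u^{-\nu}\le(s+2)/(s+K)\le1$. Hence both $d(u)$ and $g(u)$ lie in $[0,1]$, and both vanish for $u\ge\tau(s)$.

It follows that $\|g\|^2\ge\tau_2$. Using $(1-c)^2/(1-2\nu)=\delta^2$, we also get
\begin{align*}
\|d-g\|^2&\le\frac{\eta^2\tau_2^{1-2\nu}}{1-2\nu}+\tau(s)-\tau_2\\
&\le\tau_2\Big[\delta^2\Big(\frac{s+2}{s+K}\Big)^2+\Big(1+\frac2s\Big)^{1/\nu}-1\Big].
\end{align*}
Since $s\ge K$ and $\nu K\ge8$,
\[
\Big(1+\frac2s\Big)^{1/\nu}-1\le\frac4{\nu s}=\frac{\delta^2(K-2)}{2s}\le\delta^2\Big(1-\frac{s+2}{s+K}\Big).
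\]
The bracket is therefore at most $\delta^2$.
\end{proof}

Averaging points of the path does not help.

\begin{lemma}\label{lem:hull}
There is a $k_0>0$, depending only on $\kappa$, such that for all $S\ge K$,
\[
F(x)\ge k_0S^{-c}\qquad\text{for every }x\in\operatorname{conv}\{X_s:K\le s\le S\}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=(1-2\nu)2^{-1/c}S^{-c}$. Define $p(u)=\min\{1,\varepsilon u^{-\nu}\}$ for $u\le1$, and $p(u)=0$ otherwise. The definition of $\varphi$ gives $F(x)\ge\inner px-\|p\|^2/2$. Moreover,
\[
\|p\|^2\le\frac{\varepsilon^2}{1-2\nu}\le2^{-1/c}\varepsilon .
\]
Fix $s\in[K,S]$ and let $u_s=(s^{-c}/2)^{1/\nu}$, which is at most $1$. For $u\le u_s$ we have $X_s(u)\ge s$. We also have $p(u)\ge2\varepsilon s^c$ there, because $2\varepsilon s^c\le1$. Thus
\[
\inner p{X_s}\ge2\varepsilon s^{1+c}u_s=2^{-1/c}\varepsilon .
\]
This linear inequality passes to the convex hull, where it gives $F(x)\ge2^{-1/c}\varepsilon/2$.
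\end{proof}

\subsection{The Effect of Noise}

The second part of the problem is the function $\|y\|^2/2$ on $\RR^2$. Its gradient is observed with noise $\xi_t=\pm\sigma y_t^\perp$. The signs are fair and independent, and $y^\perp$ is a measurably chosen unit vector orthogonal to $y$. The gradient step $y_{t+1}=(1-a_t)y_t-a_t\xi_t$ satisfies
\begin{equation}\label{eq:y}
\|y_{t+1}\|^2=(1-a_t)^2\|y_t\|^2+a_t^2\sigma^2
\end{equation}
for every outcome of the noise. Whatever the gains, little progress can be made through short steps while $y_t$ is small.

\begin{lemma}\label{lem:noise}
If \eqref{eq:y} holds with $\sigma>0$, then for every $G>0$,
\[
\sum_{t\le T}a_t\,\mathbf 1\{a_t\le2,\ \|y_t\|<G\}\le\frac{10G^2T}{\sigma^2}+6 .
\]
\end{lemma}

\begin{proof}
Let $q_t=\|y_t\|^2/\sigma^2$, $\varepsilon=G^2/\sigma^2$ and $P_t=1/(q_t+\varepsilon)$. Minimizing \eqref{eq:y} over $a_t$, as in the scalar Kalman filter, gives $q_{t+1}\ge q_t/(1+q_t)$. Hence $q_t-q_{t+1}\le q_tq_{t+1}$, and so $P_{t+1}-P_t\le1$ at every step.

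Now suppose that $q_t<\varepsilon$ and $4\varepsilon\le a_t\le2$. Then $q_{t+1}-q_t\ge a_t^2-2a_t\varepsilon\ge a_t^2/2$, and
\[
P_t-P_{t+1}\ge\frac{a_t^2/2}{2\varepsilon(2\varepsilon+a_t^2/2)}
=\frac{a_t^2}{2\varepsilon(4\varepsilon+a_t^2)}\ge\frac{a_t}{6\varepsilon}.
\]
In all cases, therefore, the $t$-th term of the sum is at most $4\varepsilon+6\varepsilon(1+P_t-P_{t+1})$. Sum over $t$ and use $P_1\le1/\varepsilon$.
\end{proof}

\subsection{Optimality of the Rates}

A \emph{gain rule} chooses $a_t>0$ as a measurable function of $w_1,\dots,w_t$ and of the earlier $B_i$ and $Y_i$. The matrix $B_t$ is chosen after $a_t$ and before $Y_t$ is drawn. Deterministic gain sequences are a special case.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $L,R>0$ and $\sigma\ge0$. There are a constant $k>0$, depending only on $\kappa$, and a problem on $L^2(0,\infty)\oplus\RR^2$ that satisfies C.1 and C.2 with $b=0$, with the following property. For every gain rule in (a) or (b) there are matrices satisfying C.3 such that the stated bounds hold for every outcome of the noise and every $T\ge1$ with $\sigma^2\le L^2R^2T$.
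\begin{enumerate}
\item[(a)] If the rule always has $a_t\le2/L$, then every $w\in\operatorname{conv}\{w_1,\dots,w_{T+1}\}$ satisfies
\[
C(w)-\min C\ge kLR^2\max\Big\{s_{T+1}^{-c},\ \Big(\frac{\sigma^2}{L^2R^2T}\Big)^{\frac c{2+c}}\Big\}.
\]
If in addition $\sigma=0$, then $\|w_t-w^*\|\ge kR\,s_t^{(1-c)/2}$ for all $t$.
\item[(b)] If $\sigma\ge LR$, then with no restriction on the size of the gains,
\[
\min_{t\le T+1}\Delta_t\ge kLR^2\Big(\frac{\sigma^2}{L^2R^2T}\Big)^{\frac c{2+c}}.
\]
\end{enumerate}
For deterministic gains and a fixed $T$, the first $T$ steps can be realized in dimension at most $2T+4$.
\end{theorem}

\begin{proof}
\emph{The problem.} Let $\lambda=R/\|X_K\|$ and $f(x)=\lambda^2F(x/\lambda)$. Take
\[
C(x,y)=f(x)+\tfrac12\|y\|^2,\qquad w_1=(\lambda X_K,0),\qquad Y_t=\nabla C(w_t)+(0,\xi_t).
\]
Conditions C.1 and C.2 hold with $L=1$, $b=0$ and $w^*=0$.

Put $G(s)=\lambda\sqrt{\tau(s)}$. If $x$ vanishes for $u>\tau(s)$, then $\|\nabla f(x)\|\le G(s)$. By \eqref{eq:size} and $cK\ge8/\delta^2$,
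\begin{equation}\label{eq:G}
G(s)\le G(K)\le\frac R{cK}\le\frac{\delta^2R}{8}.
\end{equation}

\emph{The metrics.} Write $w_t=(x_t,y_t)$. At each step we choose a vector $d_t$ with
\begin{equation}\label{eq:adm}
\|d_t-\nabla f(x_t)\|\le\delta\max\{\|\nabla f(x_t)\|,\|y_t\|\}.
\end{equation}
Lemma~\ref{lem:realize} then supplies a matrix $B_t$ that maps $\nabla C(w_t)$ to $(d_t,y_t)$. The noise $(0,\xi_t)$ is orthogonal to both vectors, so $B_t$ fixes it. Consequently $x_{t+1}=x_t-a_td_t$, and \eqref{eq:y} holds.

We keep a position $\ell_t$ on the path, starting from $\ell_1=K$. Let $D_t=x_t-\lambda X_{\ell_t}$ and $G_t=G(\ell_t)$. We maintain the two properties
\begin{equation}\label{eq:inv}
x_t(u)=0\ \text{ for }u>\tau(\ell_t),\qquad
\|D_t\|\le\big(\tfrac\delta2\|y_t\|-G_t\big)_+ .
\end{equation}
They hold at $t=1$. There are three cases, and in the last two \eqref{eq:inv} forces $D_t=0$.
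\begin{enumerate}
\item Suppose that $\|y_t\|\ge2G_t/\delta$. Keep $\ell_{t+1}=\ell_t$. Let $d_t$ be the non-negative multiple of $D_t$ with norm $\min\{\|D_t\|/a_t,\ \delta\|y_t\|/2\}$. Then
\[
\|d_t-\nabla f(x_t)\|\le\tfrac\delta2\|y_t\|+G_t\le\delta\|y_t\|,
\]
which is \eqref{eq:adm}. Since $\|y_{t+1}\|\ge(1-a_t)\|y_t\|$,
\[
\|D_{t+1}\|=\big(\|D_t\|-\tfrac\delta2a_t\|y_t\|\big)_+\le\big(\tfrac\delta2\|y_{t+1}\|-G_t\big)_+ .
\]
\item Suppose that $\|y_t\|<2G_t/\delta$ and $a_t\le2$. Set $\ell_{t+1}=\ell_t+a_t$ and $d_t=\lambda(X_{\ell_t}-X_{\ell_{t+1}})/a_t$. Lemma~\ref{lem:track} gives \eqref{eq:adm}, and $D_{t+1}=0$.
\item Suppose that $\|y_t\|<2G_t/\delta$ and $a_t>2$. This happens only in (b). Keep $\ell_{t+1}=\ell_t$ and take $d_t=\nabla f(x_t)$, so that $\|D_{t+1}\|\le a_tG_t$. Since $R\le\sigma$, \eqref{eq:G} gives $G_t\le\delta\sigma/3$. Hence
\[
\tfrac\delta2\|y_{t+1}\|\ge\tfrac\delta2a_t\sigma\ge\tfrac32a_tG_t\ge\|D_{t+1}\|+G_t .
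\]
\end{enumerate}
The support condition is preserved in each case, so \eqref{eq:inv} holds for all $t$.

\emph{Progress along the path.} The position $\ell_t$ advances only in case 2, so $\ell_{T+1}\le Ks_{T+1}$. If $\sigma>0$, let
\[
S=K+(R^2T/\sigma^2)^{1/(2+c)} .
\]
An advance that starts below $S$ ends below $S+2$. An advance that starts at or above $S$ has $a_t\le2$ and $\|y_t\|<2G(S)/\delta$. Lemma~\ref{lem:noise} therefore gives
\[
\ell_{T+1}\le S+8+\frac{40\,G(S)^2T}{\delta^2\sigma^2}.
\]
By \eqref{eq:tau} and $R^2T/\sigma^2\le S^{2+c}$, we have $G(S)^2T/\sigma^2\le2^{1/\nu}S/\|X_K\|^2$. Since $R^2T/\sigma^2\ge1$, it follows that
\begin{equation}\label{eq:clock}
\ell_{T+1}\le K'\,(R^2T/\sigma^2)^{1/(2+c)},
\end{equation}
where $K'$ depends only on $\kappa$.

\emph{Function values.} In (a), case 3 never occurs, so $D_t=0$ for all $t$. Lemma~\ref{lem:hull} gives $C(w)\ge k_0\lambda^2\ell_{T+1}^{-c}$ on the convex hull of the iterates. The two bounds on $\ell_{T+1}$ now give the first claim of (a). If $\sigma=0$, then $y_t=0$ and case 2 always applies, so $\ell_t\ge s_t$. The second claim follows from \eqref{eq:tau} and \eqref{eq:size}.

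For (b), convexity together with \eqref{eq:size} and \eqref{eq:inv} gives
\begin{align*}
C(w_t)&\ge f(\lambda X_{\ell_t})-G_t\|D_t\|+\tfrac12\|y_t\|^2\\
&\ge(c\ell_t-\tfrac12)G_t^2-\tfrac12G_t\|y_t\|+\tfrac12\|y_t\|^2\\
&\ge(c\ell_t-\tfrac58)G_t^2\ \ge\ \tfrac c2\lambda^2\ell_t^{-c}.
\end{align*}
The last step uses $c\ell_t\ge8$ and \eqref{eq:tau}. Since $\ell_t\le\ell_{T+1}$ for $t\le T+1$, \eqref{eq:clock} proves (b).

\emph{Finite dimension.} If the gains are deterministic, then so are $\|y_t\|$, $\ell_t$ and $x_t$. Restrict $f$ to the span of the vectors $x_t$ and $\nabla f(x_t)$ with $t\le T+1$. This preserves convexity, smoothness, the minimizer and the gradients at the iterates. The span also contains $d_1,\dots,d_T$, so the same $T$ steps take place in dimension at most $2T+4$.
\end{proof}

In (a) we have $s_{T+1}\le3T$, so Theorems~\ref{thm:warm} and~\ref{thm:lower} together establish \eqref{eq:main}. If $0<\sigma<LR$, part (b) can be applied with $\sigma/L$ in place of $R$. Thus, for any fixed $\sigma>0$, the optimal exponent over all gain rules is
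\[
\frac c{2+c}=\frac{\sqrt\kappa}{1+\sqrt\kappa+\kappa}.
\]

\begin{remark}
Part (a) also shows that Theorem~\ref{thm:as} cannot hold for any $\theta>c$. For $\sigma=0$, $\sum a_t=\infty$ and $\sum a_t^2<\infty$, it gives a run on which $C(w_t)\to\min C$ while $\|w_t\|\to\infty$. This occurs for every $\kappa>1$, although the minimizer is unique. The restriction on the changes of the metric in the Hilbert space theory of \citet{ComVu13} therefore cannot simply be dropped.
\end{remark}

\subsection{Polynomial Gains}

Gains that decay too slowly can make the last iterate worse than the first, even in three dimensions.

\begin{proposition}\label{prop:last}
Let $\kappa>1$ and $\sigma>0$. Let $a_1,\dots,a_T\le2/L$ be deterministic gains whose sum $A$ is at least $24/L$. There is a problem on $\RR^3$ that satisfies C.1--C.3 with $b=0$ and $w_1=w^*$, and for which
\[
\Delta_{T+1}\ge\frac{\delta^2L\sigma^2A^2}{1280\,T}
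\]
for every outcome of the noise.
\end{proposition}

\begin{proof}
Let $G^2=\sigma^2A/(40T)$ and $\varepsilon=\delta G/4$. For $x\in\RR$ put $f(x)=\varepsilon^2\varphi(x/\varepsilon)$. Use $C(x,y)=f(x)+\|y\|^2/2$ and $w_1=0$, with the same noise as before. The choice $d_t=f'(x_t)-\delta\|y_t\|$ satisfies \eqref{eq:adm}, so it is realized by admissible matrices.

By Lemma~\ref{lem:noise}, the gains at steps with $\|y_t\|<G$ sum to at most $A/4+6\le A/2$. Since $f'\le\varepsilon$,
\[
x_{T+1}\ge-\varepsilon A+\delta GA/2=\varepsilon A .
\]
Hence $\Delta_{T+1}\ge\varepsilon^2(A-\tfrac12)\ge\varepsilon^2A/2$, which is the stated bound.
\end{proof}

\begin{corollary}\label{cor:poly}
Fix $\kappa>1$, $L,R,\sigma>0$ and $b=0$. Let $a_t=at^{-\alpha}$ with $0<\alpha<1$ and $0<a\le c^2/(8L)$. As $T\to\infty$, the supremum of $\EE\Delta_{T+1}$ over all problems satisfying C.1--C.3 is of order
\[
T^{-c(1-\alpha)}+T^{1-2\alpha}.
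\]
For $\alpha=(1+c)/(2+c)$, the upper bound carries an additional factor $\log T$.
\end{corollary}

\begin{proof}
Here $s_t$ is of order $t^{1-\alpha}$, so $\sum\beta_t$ converges like $\sum t^{-1-\alpha}$. The terms of the last sum in \eqref{eq:rate} are of order $t^{-2\alpha+c(1-\alpha)}$, which gives the upper bound. The two lower bounds are Theorem~\ref{thm:lower}(a) and Proposition~\ref{prop:last}.
\end{proof}

The familiar choice $\alpha=1/2$ therefore gives no uniform decay of the last iterate's error once $\kappa>1$. The choice $\alpha=(1+c)/(2+c)$ is within a logarithmic factor of the optimal rate and does not require knowledge of $T$.

\section{Quasi-Newton Methods}\label{sec:qn}

The online BFGS and LBFGS methods of \citet{SchYuGue07} have the form \eqref{eq:update}. Suppose that their matrices are computed from earlier samples and safeguarded so that the eigenvalues stay in $[m,M]$, as \citet{Sun09} considered. Theorems~\ref{thm:as}--\ref{thm:warm} then apply to every smooth convex objective that has a minimizer, under the noise conditions stated there. No regularization of the gradient and no bound on the sublevel sets is needed.

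\begin{remark}
The matrices of Section~\ref{sec:lower} are not claimed to arise from a secant update, and a particular method may converge faster than \eqref{eq:main}. Theorem~\ref{thm:lower} shows that a dimension-free proof of this, under C.1 and C.2, must use more than C.3. One additional property that has been studied is the rate at which the matrices stabilize, which \citet{AnHuo26} relate to the central limit theorem for averaged iterates.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined what eigenvalue bounds alone guarantee, uniformly in the dimension, for variable metric stochastic gradient descent on smooth convex objectives with a minimizer and noise of bounded variance. For $\kappa>1$ the optimal exponent is $\sqrt\kappa/(1+\sqrt\kappa+\kappa)$ at any fixed positive noise level. Without noise it is $2\sqrt\kappa/(1+\kappa)$ for normalized gains up to $2/L$. The loss relative to a fixed metric arises because the changing metric can carry the iterate away from the minimizer while the objective decreases.

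Two cases are not settled here. Our matching lower bounds let the dimension grow with $T$, so they do not determine the rate in a fixed dimension. In the absence of noise, they also leave open whether occasional very large gains can improve the exponent.

\begin{thebibliography}{99}

\bibitem[An and Huo(2026)]{AnHuo26}
S.~An and X.~Huo. When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

\bibitem[Bansal and Gupta(2019)]{BanGup19}
N.~Bansal and A.~Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15, 2019.

\bibitem[Beck and Tetruashvili(2013)]{BecTet13}
A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem[Bottou and LeCun(2005)]{BotLec05}
L.~Bottou and Y.~LeCun. On-line learning for very large data sets. \emph{Appl. Stoch. Models Bus. Ind.}, 21, 2005.

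\bibitem[Byrd et~al.(2016)]{Byr16}
R.~H. Byrd, S.~L. Hansen, J.~Nocedal, and Y.~Singer. A stochastic quasi-Newton method for large-scale optimization. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[Combettes and V\~u(2013)]{ComVu13}
P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.}, 78, 2013.

\bibitem[de~Klerk et~al.(2020)]{deK20}
E.~de~Klerk, F.~Glineur, and A.~B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem[DeVore and Temlyakov(1996)]{DeVTem96}
R.~A. DeVore and V.~N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 5, 1996.

\bibitem[Drori and Teboulle(2014)]{DroTeb14}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.

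\bibitem[Duchi et~al.(2011)]{Duc11}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Ghadimi and Lan(2013)]{GhaLan13}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem[Gustafson(1968)]{Gus68}
K.~Gustafson. The angle of an operator and positive operator products. \emph{Bull. Amer. Math. Soc.}, 74, 1968.

\bibitem[Mokhtari and Ribeiro(2015)]{MokRib15}
A.~Mokhtari and A.~Ribeiro. Global convergence of online limited memory BFGS. \emph{J. Mach. Learn. Res.}, 16, 2015.

\bibitem[Robbins and Siegmund(1971)]{RobSie71}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

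\bibitem[Scheinberg and Tang(2016)]{SchTan16}
K.~Scheinberg and X.~Tang. Practical inexact proximal quasi-Newton method with global complexity analysis. \emph{Math. Program.}, 160, 2016.

\bibitem[Schraudolph et~al.(2007)]{SchYuGue07}
N.~N. Schraudolph, J.~Yu, and S.~G\"unter. A stochastic quasi-Newton method for online convex optimization. In \emph{AISTATS}, 2007.

\bibitem[Sunehag et~al.(2009)]{Sun09}
P.~Sunehag, J.~Trumpf, S.~V.~N. Vishwanathan, and N.~N. Schraudolph. Variable metric stochastic approximation theory. In \emph{AISTATS}, 2009. arXiv:0908.3529.

\bibitem[Temlyakov(2000)]{Tem00}
V.~N. Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12, 2000.

\bibitem[Vernimmen and Glineur(2025)]{VerGli25}
P.~Vernimmen and F.~Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. Preprint, 2025.

\bibitem[Wang et~al.(2017)]{Wan17}
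X.~Wang, S.~Ma, D.~Goldfarb, and W.~Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 27, 2017.

\bibitem[Yousefian et~al.(2020)]{You20}
F.~Yousefian, A.~Nedi\'c, and U.~V. Shanbhag. On stochastic and deterministic quasi-Newton methods for nonstrongly convex optimization: asymptotic convergence and rate analysis. \emph{SIAM J. Optim.}, 30, 2020.

\end{thebibliography}
\end{document}
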